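# A Short Proof of the Descent Lemma for Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence of Stein Variational Gradient Descent (SVGD) in the population limit, for a target $\pi\propto e^{-V}$ on $\mathbb R^d$. Korba et al. (2020) showed that each iteration lowers the KL divergence by an explicit multiple of the Stein Fisher information, and deduced an $O(1/n)$ rate. We give a short proof of this theorem, with the same assumptions, the same step sizes and a slightly better constant. It consists of one change of variables, Taylor's formula for $V$ and the power series of the logarithm. The same inequality shows that the Stein Fisher information is at most a dimension-free multiple of the KL divergence.

## 1 Introduction

Many problems in Bayesian statistics call for samples from a density $\pi\propto e^{-V}$ on $\mathcal X=\mathbb R^d$ whose normalizing constant is unknown. One approach is to run a descent method on the problem
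$$\min_{\mu\in\mathcal P_2(\mathcal X)}\mathrm{KL}(\mu|\pi),$$
where $\mathcal P_2(\mathcal X)$ is the set of probability measures with a finite second moment. SVGD (Liu and Wang, 2016) is such a method. At each iteration it moves the current distribution along a vector field taken from a reproducing kernel Hilbert space (RKHS).

The main result of Korba et al. (2020, Proposition 5 and Corollary 6) is a descent lemma for SVGD with a constant step size, together with the rate that follows from it. Their proof joins consecutive iterates by a curve of measures and controls the Wasserstein Hessian of the KL along that curve. An earlier argument of Liu (2017) compares the two iterates directly. It relies on a separate spectral lemma for determinants, and its constants are too weak to give the theorem.

Our main contribution is a proof of the full theorem that needs neither the curve nor the spectral lemma. We keep Liu's direct comparison and expand the log-determinant of the update in traces of powers of a Jacobian. The first term is the divergence that appears in the SVGD direction. The other terms are dominated by a geometric series. As a by-product, we bound the Stein Fisher information linearly by the KL divergence.

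Section 2 fixes notation and recalls the change of variables formula. Section 3 describes SVGD and earlier work. Section 4 contains the whole proof of the descent lemma and of the rate. Section 5 states the by-product, which is proved in the appendix and is not used in Section 4.

## 2 Preliminaries on transport maps

For a differentiable $f:\mathcal X\to\mathcal X$, we write $Jf$ for its Jacobian matrix and $\operatorname{div}f=\operatorname{tr}Jf$. The Hessian of $V$ is $H_V$, and $I$ is the identity map or matrix. The Hilbert–Schmidt norm dominates the operator norm, is submultiplicative, and satisfies $|\operatorname{tr}(AA')|\le\|A\|_{HS}\|A'\|_{HS}$.

A measure and its Lebesgue density share the same symbol. We set $\mathrm{KL}(\mu|\pi)=\int\log(\mu/\pi)\,d\mu\in[0,+\infty]$, with the value $+\infty$ if $\mu$ has no density. The law of $T(x)$ for $x\sim\mu$ is denoted $T_\#\mu$.

If $T:\mathcal X\to\mathcal X$ is injective and differentiable, then $\int_{T(\mathcal X)}u\,dy=\int (u\circ T)\,|\det JT|\,dx$ for every measurable $u\ge0$ (Rudin, 1987, Theorem 7.26). When moreover $\det JT>0$ and $\mu$ has a density, this gives the usual formula for the density of $T_\#\mu$. It vanishes outside $T(\mathcal X)$, and
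$$(T_\#\mu)(T(x))=\frac{\mu(x)}{\det JT(x)}.\tag{1}$$

## 3 Presentation of SVGD

### 3.1 The kernel

Let $k$ be a positive semi-definite kernel on $\mathcal X$ with RKHS $\mathcal H_0$, and let $\mathcal H=\mathcal H_0^d$. As in Korba et al. (2020), $k$ is smooth enough that every $f\in\mathcal H$ is differentiable and
$$f_i(x)=\langle f_i,k(x,\cdot)\rangle_{\mathcal H_0},\qquad \partial_jf_i(x)=\langle f_i,\partial_{x_j}k(x,\cdot)\rangle_{\mathcal H_0}.\tag{2}$$

### 3.2 The algorithm and the Stein Fisher information

Given $\mu_0\in\mathcal P_2(\mathcal X)$ and a step size $\gamma>0$, population SVGD is the recursion
$$\mu_{n+1}=(I-\gamma h_{\mu_n})_\#\mu_n,\qquad h_\mu=\int\big[\nabla V(x)\,k(x,\cdot)-\nabla_xk(x,\cdot)\big]\,d\mu(x)\in\mathcal H.\tag{3}$$
Korba et al. (2020) write $P_\mu\nabla\log(\mu/\pi)$ for $h_\mu$. The expression in (3) is its form after integration by parts, and requires no regularity of $\mu$.

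The *Stein Fisher information*, or squared kernel Stein discrepancy, is $I_{Stein}(\mu|\pi)=\|h_\mu\|_{\mathcal H}^2$. Pairing $h_\mu$ with $f\in\mathcal H$ and using (2) gives
$$\langle h_\mu,f\rangle_{\mathcal H}=\int\big[\langle\nabla V,f\rangle-\operatorname{div}f\big]\,d\mu.\tag{4}$$

### 3.3 Related work

The closest argument to ours is that of Liu (2017, Theorem 3.3), who proved the first descent lemma for SVGD. We take from it the plan of changing variables once and then bounding the potential and the determinant separately. Sun and Richtárik (2022, Lemma 2) use a variant of Liu's determinant lemma.

The statement we prove is due to Korba et al. (2020). Salim et al. (2022) extended it to arbitrary directions in $\mathcal H$, and used Talagrand's inequality $T_1$ to bound the Stein Fisher information along the iterates. Sun et al. (2023) weakened the smoothness of $V$. Recently, Z. Liu et al. (2026) obtained the $O(1/n)$ rate under one-sided smoothness, with no transport inequality and no assumption on the iterates. They describe their one-step inequality as similar to the earlier ones. Our comparison with these three later papers rests on their main texts only.

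The trace expansion of a log-determinant is classical (see Simon, 2005). In machine learning, Behrmann et al. (2019) use it to evaluate densities transported by $I+f$ when $f$ is a contraction. Our contribution is the observation that this expansion can replace both the Hessian computation of Korba et al. and the lemma of Liu, with a better constant than either.

## 4 Non-asymptotic analysis

We work under the assumptions of Korba et al. (2020), where $B,M,C$ are positive constants.

- **(A1)** $\|k(x,\cdot)\|_{\mathcal H_0}\le B$ and $\|\nabla_xk(x,\cdot)\|_{\mathcal H}\le B$ for all $x$.
- **(A2)** $V$ is twice differentiable and $\|H_V(x)\|_{op}\le M$ for all $x$.
- **(A3)** $I_{Stein}(\mu_n|\pi)<C$ for all $n$.

Apply Cauchy–Schwarz to (2) and sum the squares. By (A1),
$$\|f(x)\|\le B\|f\|_{\mathcal H},\qquad\|Jf(x)\|_{HS}\le B\|f\|_{\mathcal H}\qquad(f\in\mathcal H,\ x\in\mathcal X).\tag{5}$$
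Since $\nabla V$ grows at most linearly, the integral in (3) converges for $\mu\in\mathcal P_2(\mathcal X)$. Since $h_\mu$ is bounded, all iterates stay in $\mathcal P_2(\mathcal X)$.

**Proposition 1 (Descent lemma).** Assume (A1)–(A3). Let $\alpha>1$ and $\gamma\le\frac{\alpha-1}{\alpha BC^{1/2}}$. Then, for all $n\ge0$,
$$\mathrm{KL}(\mu_{n+1}|\pi)\le\mathrm{KL}(\mu_n|\pi)-\gamma\Big(1-\gamma\frac{(\alpha+M)B^2}{2}\Big)I_{Stein}(\mu_n|\pi).\tag{6}$$

Proposition 5 of Korba et al. (2020) is this inequality with $\alpha^2+M$ in place of $\alpha+M$, so it follows from (6). The proof rests on an inequality that does not involve the kernel.

**Lemma 2.** Assume (A2). Let $\mu\in\mathcal P_2(\mathcal X)$, and let $f:\mathcal X\to\mathcal X$ be differentiable with $\|Jf\|_{HS}\le r<1$ everywhere. Then
$$\mathrm{KL}((I-f)_\#\mu|\pi)\le\mathrm{KL}(\mu|\pi)-\int\big[\langle\nabla V,f\rangle-\operatorname{div}f\big]d\mu+\frac M2\int\|f\|^2d\mu+\frac{r^2}{2(1-r)}.$$

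*Proof.* We may assume $\mathrm{KL}(\mu|\pi)<\infty$, so that $\mu$ has a density. The map $T=I-f$ is injective because $f$ is $r$-Lipschitz. Fix $x$ and let $A=Jf(x)$. Its complex eigenvalues $\lambda_j$ have modulus at most $r$, so the series for $\log(1-\lambda_j)$ gives
$$\det JT(x)=\prod_{j=1}^d(1-\lambda_j)=\exp\Big(-\sum_{m\ge1}\frac{\operatorname{tr}(A^m)}m\Big)>0.$$
The first trace is $\operatorname{div}f(x)$. For $m\ge2$ we have $|\operatorname{tr}(A^m)|\le\|A\|_{HS}\|A^{m-1}\|_{HS}\le r^m$. Hence
$$\big|\log\det JT+\operatorname{div}f\big|\le\sum_{m\ge2}\frac{r^m}m\le\frac{r^2}{2(1-r)}.\tag{7}$$
Taylor's formula and (A2) give
$$\big|V\circ T-V+\langle\nabla V,f\rangle\big|\le\frac M2\|f\|^2.\tag{8}$$
Finally, by (1),
$$\mathrm{KL}(T_\#\mu|\pi)=\int\log\frac{\mu}{(\pi\circ T)\det JT}\,d\mu=\mathrm{KL}(\mu|\pi)+\int\big[V\circ T-V-\log\det JT\big]d\mu.$$
The bracket is $\mu$-integrable by (7) and (8), since $f$ and $\nabla V$ are Lipschitz and $\mu\in\mathcal P_2(\mathcal X)$. Bounding it by (7) and (8) proves the lemma. ∎

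*Proof of Proposition 1.* Write $s=\|h_{\mu_n}\|_{\mathcal H}$, and take $f=\gamma h_{\mu_n}$ and $r=\gamma Bs$. By (5), both $\|f\|$ and $\|Jf\|_{HS}$ are at most $r$ everywhere. By (A3) and the choice of $\gamma$, we have $1-r\ge1/\alpha$. By (4), the first integral in Lemma 2 equals $\gamma s^2$. Therefore
$$\mathrm{KL}(\mu_{n+1}|\pi)\le\mathrm{KL}(\mu_n|\pi)-\gamma s^2+\frac{M+\alpha}2\,\gamma^2B^2s^2.\qquad∎$$

The rate follows by telescoping, as in Korba et al. (2020).

**Corollary 3.** In the setting of Proposition 1, suppose also that $\gamma<\frac2{(\alpha+M)B^2}$, and let $c_\gamma=\gamma\big(1-\gamma\frac{(\alpha+M)B^2}2\big)$. Then, for all $n\ge1$,
$$\min_{1\le j\le n}I_{Stein}(\mu_j|\pi)\le\frac1n\sum_{j=1}^nI_{Stein}(\mu_j|\pi)\le\frac{\mathrm{KL}(\mu_0|\pi)}{c_\gamma n}.$$

*Proof.* Iterating (6) gives $0\le\mathrm{KL}(\mu_{n+1}|\pi)\le\mathrm{KL}(\mu_0|\pi)-c_\gamma\sum_{j=0}^nI_{Stein}(\mu_j|\pi)$. ∎

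This contains Corollary 6 of Korba et al. (2020), which requires $\gamma\le\frac{2}{(\alpha^2+M)B^2}$ and has a smaller $c_\gamma$.

**Remark 1 (Comparison with Korba et al., 2020).** Their proof also uses (1), (5) and the bound on $H_V$. In addition, it:

- shows that each $\phi_t=I-th_{\mu_n}$, $0\le t\le\gamma$, is a diffeomorphism of $\mathcal X$;
- bounds $(J\phi_t)^{-1}$ by a Neumann series;
- differentiates $t\mapsto\mathrm{KL}((\phi_t)_\#\mu_n|\pi)$ twice under the integral sign;
- identifies the two derivatives and bounds the second one along the curve.

Here, injectivity and the estimate (7) replace all four steps. No map or matrix is inverted, and no integral or density is differentiated.

**Remark 2 (Comparison with Liu, 2017).** The Jacobian $A$ need not be symmetric. Liu handles this by passing to $(I-A)(I-A)^\top$, comparing its determinant with that of $I-A-A^\top$, and estimating the eigenvalues of the latter. The trace series applies to $A$ itself, so these reductions are unnecessary.

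They also weaken the result. In terms of $B,M,C$, Liu's theorem gives (6) with $4+M$ in place of $\alpha+M$, for $\gamma\le1/(4BC^{1/2})$. This constant matches that of Korba et al. only when $\alpha\ge2$, while this range covers their step sizes only when $\alpha\le4/3$. By contrast, the first inequality in (7) is an equality when $A=r\,uu^\top$ for a unit vector $u$.

## 5 Bounding the Stein Fisher information

Assumption (A3) concerns iterates that are not known in advance. Lemma 2 also deals with it. The KL is nonnegative, so no map can lower it by more than its current value, and this limits the size of $h_\mu$. Set $L=(M+1)B^2$.

**Proposition 4.** Under (A1) and (A2), every $\mu\in\mathcal P_2(\mathcal X)$ satisfies
$$I_{Stein}(\mu|\pi)\le8L\,\mathrm{KL}(\mu|\pi).$$

The proof is in the appendix. This is the counterpart of the inequality $\|\nabla F\|^2\le2L(F-\inf F)$ for an $L$-smooth function $F$.

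**Corollary 5.** Assume (A1), (A2) and $K_0:=\mathrm{KL}(\mu_0|\pi)<\infty$. Take any $C>8LK_0$, and any $\alpha,\gamma$ satisfying the conditions of Proposition 1 and Corollary 3. Then (A3) holds, and so do the conclusions of both results.

*Proof.* If $\mathrm{KL}(\mu_n|\pi)\le K_0$, then $I_{Stein}(\mu_n|\pi)<C$ by Proposition 4. The proof of (6) uses (A3) only at index $n$, so $\mathrm{KL}(\mu_{n+1}|\pi)\le K_0$. Induction concludes. ∎

For example, if $K_0>0$, take $\alpha=2$, $C=9LK_0$ and $1/\gamma=\max(2L,\,6B\sqrt{LK_0})$. Then $c_\gamma\ge\gamma/2$, and
$$\frac1n\sum_{j=1}^nI_{Stein}(\mu_j|\pi)\le\frac{\max\big(4LK_0,\ 12B\sqrt L\,K_0^{3/2}\big)}n.$$
Z. Liu et al. (2026, Theorem 1) already showed that (A3) can be dropped. Their bound for a constant step size is of order $(LK_0+B^2K_0^2)/n$. Ours is smaller when $K_0\gg M+1$. On the other hand, they need only one-sided smoothness, and they improve their bound with adaptive step sizes.

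## 6 Conclusion

The descent lemma for population SVGD is the integral of two pointwise estimates, (7) for the determinant and (8) for the potential. The same two estimates control the Stein Fisher information along the iterates. We have not treated the continuous-time and finite-particle results of Korba et al. (2020), which are separate from their descent lemma.

## 7 Broader impact

This work is theoretical. It may make the basic convergence guarantee for SVGD easier to teach, check and adapt.

## Appendix: Proof of Proposition 4

Write $s=\|h_\mu\|_{\mathcal H}$ and $K=\mathrm{KL}(\mu|\pi)$, which we may assume finite. We apply Lemma 2 to two vector fields, each time using that its left-hand side is nonnegative.

**Step 1: the SVGD direction.** Take $f=th_\mu$ with $t=1/(L+Bs)$, a damped step of the kind used for self-concordant functions (Nesterov, 2004). With $r=tBs$ we have $1-r=tL>0$. By Lemma 2, (4) and (5),
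$$0\le K-ts^2+\frac{(M+1)r^2}{2(1-r)}=K-\frac{ts^2}2.$$
That is,
$$s^2\le2K(L+Bs).\tag{9}$$
Up to constants, this is the bound behind the step size of Z. Liu et al. (2026, Theorem 1). The next two steps improve it when $s$ is large.

**Step 2: a fixed direction.** For a unit vector $u$, let $\partial_uV=\langle\nabla V,u\rangle$ and take $f=\frac{\partial_uV}{2M}\,u$. Then $Jf=uu^\top H_V/(2M)$, so $\|Jf\|_{HS}\le\frac12$ and $\operatorname{div}f\le\frac12$. Lemma 2 with $r=\frac12$ gives
$$0\le K-\Big(\frac1{2M}-\frac1{8M}\Big)\int(\partial_uV)^2d\mu+\frac12+\frac14.$$
Hence, for every unit vector $u$,
$$\int(\partial_uV)^2d\mu\le\sigma^2:=M\Big(2+\frac{8K}3\Big).\tag{10}$$
A bound of this type can also be derived from the known concentration of $\nabla V$ under $\pi$ (see Altschuler and Chewi, 2024).

**Step 3: from (10) to $h_\mu$.** By (5), the map $x\mapsto k(x,\cdot)$ is Lipschitz, so $\mathcal H_0$ is separable. Let $(e_j)$ be an orthonormal basis, so that $\sum_je_j(x)^2=k(x,x)\le B^2$. By Cauchy–Schwarz and (10),
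$$\Big\|\int e_j\nabla V\,d\mu\Big\|^2=\sup_{\|u\|=1}\Big(\int e_j\,\partial_uV\,d\mu\Big)^2\le\sigma^2\int e_j^2\,d\mu.$$
Summing over $j$ and using Parseval's identity gives $\big\|\int\nabla V(x)k(x,\cdot)\,d\mu(x)\big\|_{\mathcal H}\le\sigma B$. The other term of $h_\mu$ in (3) has norm at most $B$. By Cauchy–Schwarz once more,
$$s^2\le B^2(1+\sigma)^2\le B^2(1+M)\Big(1+\frac{\sigma^2}M\Big)=3L+\frac83LK.\tag{11}$$

**Step 4: conclusion.** If $Bs\le3L$, then (9) gives $s^2\le8LK$. Otherwise $s^2>9L^2/B^2\ge9L$, so $3L<s^2/3$, and (11) gives $s^2\le4LK$. ∎
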